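\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\title{Characterizing the Moments of Poincar\'e Distributions\\ with Dimension-Free Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial time clustering algorithm of Liu and Li handles Poincar\'e noise through a dimension-free bound on the variance of its adjusted polynomials. We ask whether the Poincar\'e inequality says anything more about moments, and we show that up to constants it does not. If a distribution satisfies the variance bound up to degree $t$, then after adding a constant amount of Gaussian noise it has exactly the same first $t$ moments as some $O_t(1)$-Poincar\'e distribution. More generally, up to constants depending only on $t$, symmetric tensors $T_3,\dots,T_t$ are the cumulants of an $O(1)$-Poincar\'e distribution if and only if all of their matrix flattenings have bounded operator norm. Changing the distribution is unavoidable: the variance bound can hold in every degree while every Gaussian smoothing has Poincar\'e constant $\widetilde\Omega(d^{1/4})$. As an application, we determine which configurations of means can be hidden from low-degree moments by Poincar\'e noise. The main tool is an explicit Lipschitz map, a signed sum over trees, that truncates the singular values of all flattenings of a tensor simultaneously. It also extends the noncommutative Khintchine inequality in $L^1$ from matrices to tensors.
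\end{abstract}

\section{Introduction}

A distribution $\D$ on $\R^d$ is \emph{$\sigma$-Poincar\'e} if
\[
\Var_{x\sim\D}[f(x)]\le \sigma^2\,\E_{x\sim\D}|\nabla f(x)|^2
\]
for all smooth $f$. This is a standard assumption for extending moment-based algorithms beyond Gaussians. Kothari and Steinhardt \cite{KS17} used it to cluster mixtures with the Sum-of-Squares hierarchy. Liu and Li \cite{LL22} used it to cluster $k$ translates of a distribution in polynomial time at separation $\log^{1+c}k$, given samples from that distribution and a bound on the largest separation.

The latter algorithm is built on the \emph{adjusted polynomials} of $\D$. These are the tensor-valued polynomials $P_s$ with $\E_{z\sim\D}P_s(\mu+z)=\mu^{\otimes s}$ for all $\mu$. Apart from one-dimensional tail bounds, the analysis takes a single fact from the Poincar\'e inequality, a bound of the form
\begin{equation}\label{eq:var}
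\E_{x\sim\D}\ip{A,P_s(x)}^2\le (s!\,\sigma^s)^2\,|A|^2\qquad\text{for all tensors }A,
\end{equation}
where $|A|$ is the Frobenius norm. It is essential that $d$ does not appear here.

The two conditions look very different in strength. The Poincar\'e inequality is a geometric statement about all test functions. The bound \eqref{eq:var} concerns one eigenvalue in each degree, and even discrete distributions can satisfy it. One might therefore expect the Poincar\'e inequality to force further relations among the moments, which a better algorithm could exploit. This leads to our question.

\begin{quote}
\emph{Which moments can a Poincar\'e distribution have? Is \eqref{eq:var} the only constraint?}
\end{quote}

\paragraph{The barrier at logarithmic factors}
To rule out further constraints, we must construct a Poincar\'e distribution from nothing but a list of tensors. The natural attempt is to perturb a Gaussian vector $g$ by a polynomial in $g$. The Jacobian of the perturbation is a random matrix. Its norm is unbounded, and is typically a power of $\log d$ even for product distributions. Discarding a bad event therefore costs logarithmic factors. For product distributions one avoids the loss by truncating each coordinate separately, but a general tensor has no preferred coordinates.

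\subsection{Our Results}

We answer the question with no loss in the dimension. A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into two nonempty groups.

\begin{theorem}[informal, see Theorem \ref{thm:main} and Corollary \ref{cor:iso}]
For every $t$ there is $c_t>0$ such that the following holds in every dimension. Any symmetric tensors $T_3,\dots,T_t$ whose flattenings have operator norm at most $c_t$ are the cumulants of an isotropic $\sqrt2$-Poincar\'e distribution. Conversely, every flattening of the $j$-th cumulant of a $\sigma$-Poincar\'e distribution has operator norm at most $(j-1)!\,\sigma^j$.
\end{theorem}

The second half follows from \eqref{eq:var} alone, so we obtain a converse to the variance bound.

\begin{theorem}[informal, see Theorem \ref{thm:converse}]
Suppose $\D$ satisfies \eqref{eq:var} with $\sigma=1$ for all $s\le t$. Then $\D$ plus Gaussian noise of variance $O_t(1)$ has exactly the same first $t$ moments as an $O_t(1)$-Poincar\'e distribution.
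\end{theorem}

Hence the best Poincar\'e constant compatible with $t$ given moments, after smoothing, can be found to within a constant factor by computing singular values. The distribution we construct even satisfies Talagrand's transportation inequality, which is stronger than the Poincar\'e inequality.

We cannot conclude that the smoothing of $\D$ is itself Poincar\'e with a good constant.

\begin{theorem}[informal, see Theorem \ref{thm:counter}]
Some distribution on $\R^d$ satisfies \eqref{eq:var} with $\sigma=3$ in every degree, although each of its Gaussian smoothings has Poincar\'e constant $\widetilde\Omega(d^{1/4})$.
\end{theorem}

Our characterization also shows what the noise can do to a mixture when the algorithm has no samples of the noise alone. For any configuration of means, Corollary \ref{cor:hide} determines, up to a constant, how much Poincar\'e noise is needed to make the first $t$ moments of the mixture Gaussian. The $2k$ means $\pm\Delta e_i$ can be hidden by $1$-Poincar\'e noise up to $\Delta=\Theta_t(k^{1/t})$, and for even $t$ no further.

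We do not determine the optimal dependence on $t$. Our constants are $2^{\poly(t)}$, and our lower bound is $\Omega(\sqrt t/\log t)$. We also do not give an efficient algorithm for finding the distribution.

\subsection{Our Techniques}

\paragraph{Revealing Gaussians one at a time}
Let $A$ have order three, and let $g_1,g_2$ be independent Gaussians. To first order in $\eta$, the third cumulant of $g_1+g_2+\eta A(g_1,g_2)$ is a multiple of $A$. Now truncate the singular values of the matrix $A(g_1)$ before applying it to $g_2$. The result is Lipschitz in $g_2$. It need not be Lipschitz in $g_1$, but it is Lipschitz in mean square over $g_2$, because truncation is Lipschitz in the Frobenius norm. This weaker property already gives the Poincar\'e inequality.

\paragraph{Truncating all flattenings at once}
In higher order, $A(g_1)$ is a tensor. To continue by induction we need all of its flattenings to be bounded, and truncating the flattening $12|34$ can disturb the flattening $13|24$. We resolve this by inclusion-exclusion. The part of a tensor $Y$ that is too large in one flattening can be written as two copies of $Y$ joined by an edge. We subtract these parts and correct for overlaps by a signed sum over all trees of copies of $Y$. The individual terms are unbounded. For each flattening, however, the trees can be grouped so that every group sums to a product of contractions.

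\paragraph{Exact moments}
The same expansion shows that truncation distorts a Gaussian tensor of size $\epsilon$ by only $O(\epsilon^2)$ on average. One fixed point argument removes this distortion, and a second removes the interaction between different cumulants.

\subsection{Related work}

The adjusted polynomials are the classical Appell polynomials of $\D$. The proof of \eqref{eq:var} is from \cite{LL22}, and related iterations of the Poincar\'e inequality appear in \cite{AW15,KS17}. The implicit moment method of \cite{LL22} was generalized in \cite{DK24}. Bounds on Appell coefficients are also a step in the recent dimension-free bound on the Poincar\'e constant of isotropic log-concave measures \cite{BK26}. Theorem \ref{thm:counter} shows that without a condition like log-concavity, \eqref{eq:var} does not control the Poincar\'e constant, even after smoothing.

The classical truncated moment problem \cite{Sch17} asks whether some measure has given moments. We know of no earlier dimension-free answer for Poincar\'e measures. Adjusting cumulants by polynomial maps of a Gaussian goes back to Cornish and Fisher \cite{CF38}. Distributions that match Gaussian moments underlie many statistical query lower bounds \cite{DKS17}. The closest to Corollary \ref{cor:hide} is the mixture of \cite{DKPZ23}, in which Gaussian noise hides specially chosen means at separation $k^{\Omega(1/t)}$. Our corollary treats arbitrary means.

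For matrices, Corollary \ref{cor:khintchine} is the inequality of Lust-Piquard and Pisier \cite{LPP91}, and the idea of truncating and then correcting the error is from its proof by Haagerup and Musat \cite{HM07}. Iterated forms of that inequality \cite{HP93} involve the flattenings that separate a fixed row index from a fixed column index, whereas we need all flattenings. Our sum over trees has the shape of Zimmermann's forest formula in renormalization \cite{Zim69}. The coupling in Claim \ref{claim:coupling} is the method of Marton \cite{Mar96}; see also \cite{DGW04}.

\section{Formal Problem Setup and Our Results}

All distributions are assumed to have finite moments. We write $|\cdot|$ for the Euclidean or Frobenius norm.

\subsection{Cumulants of Poincar\'e Distributions}

\begin{definition}[Flattening Norm]
Let $Y\in(\R^d)^{\otimes q}$ with $q\ge2$. For $\emptyset\ne S\subsetneq[q]$, let $Y_S:(\R^d)^{\otimes S}\to(\R^d)^{\otimes S^c}$ be the flattening with inputs $S$, so that $Y_S^\top=Y_{S^c}$. We set $\norm{Y}=\max_S\norm{Y_S}_{\mathrm{op}}$.
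\end{definition}

Let $M_\D(\theta)=\E_{x\sim\D}e^{\ip{\theta,x}}$, viewed as a formal power series. The cumulants of $\D$ are the symmetric tensors $\kappa_j(\D)$ with $\log M_\D(\theta)=\sum_j\ip{\kappa_j(\D),\theta^{\otimes j}}/j!$. The first $t$ cumulants and the first $t$ moments determine each other. We call $\D$ \emph{$\sigma$-Talagrand} if $W_2(\nu,\D)^2\le2\sigma^2\KL(\nu\,\|\,\D)$ for all $\nu$, where $W_2$ is the Wasserstein distance. Such a distribution is $\sigma$-Poincar\'e.

\begin{theorem}\label{thm:main}
For every $t\ge2$ there are constants $1\le\sigma_t\le C_t\le2^{\poly(t)}$ with the following property. Let $d$ be arbitrary, and for $2\le j\le t$ let $T_j\in(\R^d)^{\otimes j}$ be symmetric with $\norm{T_j}\le1$. Then there is a $C_t$-Talagrand distribution $\D$ on $\R^d$ with mean zero and
\[
\kappa_2(\D)=\sigma_t^2I+T_2,\qquad \kappa_j(\D)=T_j\quad(3\le j\le t).
\]
\end{theorem}

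\begin{corollary}\label{cor:iso}
Symmetric tensors $T_3,\dots,T_t$ with $\norm{T_j}\le C_t^{-t}$ are the cumulants of a $\sqrt2$-Poincar\'e distribution with mean zero and identity covariance. Conversely, if $\D$ is $\sigma$-Poincar\'e then $\norm{\kappa_j(\D)}\le(j-1)!\,\sigma^j$ for all $j\ge2$.
\end{corollary}

\subsection{A Converse to the Variance Bound}

The adjusted polynomials of $\D$ are the symmetric tensors $P_s(x)$ defined by
\begin{equation}\label{eq:gen}
\frac{e^{\ip{\theta,x}}}{M_\D(\theta)}=\sum_{s\ge0}\frac{\ip{P_s(x),\theta^{\otimes s}}}{s!}.
\end{equation}
Multiplying through by $M_\D$ gives the recursion used in \cite{LL22}.

\begin{definition}
Let $v_s(\D)=\frac1{s!}\sup_{|A|=1}(\E_\D\ip{A,P_s(x)}^2)^{1/2}$, and set
\[
\alpha_t(\D)=\max_{1\le s\le t}v_s(\D)^{1/s},\qquad \chi_t(\D)=\max_{2\le j\le t}\norm{\kappa_j(\D)}^{1/j}.
\]
Let $\pi_t(\D)$ be the infimum of all $K$ such that, for some $\sigma\ge0$, some $K$-Poincar\'e distribution has the same first $t$ moments as $\D*N(0,\sigma^2I)$.
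\end{definition}

Linear test functions show that $\sigma\le K$ in this definition. Some smoothing is needed, since the uniform distribution on $\{\pm1\}$ is determined by four moments and is not Poincar\'e.

\begin{theorem}\label{thm:converse}
For every distribution $\D$ and every $t\ge2$,
\[
\alpha_{\lfloor t/2\rfloor}(\D)\le\pi_t(\D)\le tC_t\,\alpha_t(\D)\qquad\text{and}\qquad \chi_t(\D)/t\le\pi_t(\D)\le C_t\,\chi_t(\D).
\]
\end{theorem}

\begin{theorem}\label{thm:counter}
There are absolute constants $c,C>0$ such that for all large $d$, some distribution $\D$ on $\{\pm1\}^d$ has $v_s(\D)\le3^s$ for all $s$, and
\[
\pi_t(\D)\ge c\,d^{1/4}/\sqrt{\log d}\qquad\text{for all }t\ge C\sqrt d\log d.
\]
In particular, the ratio $\pi_t/\alpha_t$ can be $\Omega(\sqrt t/\log t)$.
\end{theorem}

\subsection{Hiding the Means of a Mixture}

A mixture of translates of $\D$ is a convolution $\nu*\D$, where $\nu$ is the distribution of the means. We say that $\D$ \emph{hides $\nu$ to order $t$} if $\nu*\D$ has the same first $t$ moments as a Gaussian.

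\begin{corollary}\label{cor:hide}
Let $t\ge3$ and $\beta=\max_{3\le j\le t}\norm{\kappa_j(\nu)}^{1/j}$.
\begin{enumerate}[(a)]
\item The infimum of all $K$ such that a $K$-Poincar\'e distribution hides $\nu$ to order $t$ lies in $[\beta/t,\,C_t\beta]$.
\item Let $\nu$ be uniform on $\{\pm\Delta e_1,\dots,\pm\Delta e_k\}$. There is $c_t'>0$ such that a $1$-Poincar\'e distribution hides $\nu$ to order $t$ whenever $\Delta\le c_t'k^{1/t}$. If $t$ is even, $k\ge4t^2$ and $\Delta>\sqrt{2t}\,k^{1/t}$, then none does.
\end{enumerate}
\end{corollary}

\subsection{Organization}

Section \ref{sec:prelim} proves the necessary conditions and gives a criterion for the Talagrand inequality.

\paragraph{Truncation:} Section \ref{sec:trunc} constructs the sum over trees. Section \ref{sec:hermite} uses it to build functions of Gaussians with a prescribed multilinear Hermite coefficient.

\paragraph{Main Results:} Section \ref{sec:main} proves Theorem \ref{thm:main} and its consequences. Section \ref{sec:counter} proves Theorem \ref{thm:counter}, and depends only on Section \ref{sec:prelim}.

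\section{Preliminaries}\label{sec:prelim}

The letters $g,g_1,g_2,\dots$ denote independent standard Gaussians in $\R^d$. For a random tensor $W$ we write $|W|_{L^2}=(\E|W|^2)^{1/2}$. We write $A(x)$ for the contraction of the first index of $A$ with $x$. A linear map applied to some factors of a tensor acts as the identity on the others. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|\E[g\otimes W]|\le|W|_{L^2}.
\end{equation}
No constant depends on $d$. Constants that depend on an order $q$ are at most $2^{\poly(q)}$.

\subsection{Properties of Adjusted Polynomials}

\begin{claim}\label{claim:var}
If $\D$ is $\sigma$-Poincar\'e then $v_s(\D)\le\sigma^s$. Also, $v_s(\D)\le v_s(\D*\D')$ for all $\D,\D'$.
\end{claim}
\begin{proof}
The first part is the argument of \cite{LL22}. We may take $A$ symmetric. By \eqref{eq:gen}, for $s\ge1$ the function $f=\ip{A,P_s}$ has mean zero and $\partial_if=s\ip{A(e_i),P_{s-1}}$. The Poincar\'e inequality gives $v_s\le\sigma v_{s-1}$, and $v_0=1$. For the second part, \eqref{eq:gen} gives $P_{s,\D}(x)=\E_{z\sim\D'}P_{s,\D*\D'}(x+z)$, and we apply Jensen's inequality.
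\end{proof}

\begin{claim}\label{claim:cumulant}
For $n\ge2$ we have $\norm{\kappa_n(\D)}\le(n-1)!\,\alpha_{n}(\D)^n$.
\end{claim}
\begin{proof}
We may rescale so that $\alpha_n=1$, as the case $\alpha_n=0$ is a point mass. By \eqref{eq:gen},
\[
\frac{M_\D(\theta+\theta')}{M_\D(\theta)M_\D(\theta')}=1+\sum_{a,b\ge1}\Big\langle\frac{\E[P_a\otimes P_b]}{a!\,b!},\,\theta^{\otimes a}\otimes\theta'^{\otimes b}\Big\rangle.
\]
View the coefficient of bidegree $(a,b)$ as a $d^a\times d^b$ matrix. By Cauchy--Schwarz its operator norm is at most $v_av_b$, which is at most $1$ for $a,b\le n$. Multiplying two terms tensors their matrices and symmetrizes each side, so the operator norm is submultiplicative.

Now take logarithms. For $a,b\ge1$ with $a+b=n$, the coefficient on the left is $\kappa_n/(a!\,b!)$. Its operator norm is therefore at most the coefficient of $x^ay^b$ in
\[
-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y),
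\]
which is $(n-1)!/(a!\,b!)$.
\end{proof}

\subsection{A Criterion for the Talagrand Inequality}

\begin{fact}[\cite{Tal96,OV00,BGL01}]\label{fact:T2}
The Gaussian $N(0,\Sigma)$ is $\norm{\Sigma}_{\mathrm{op}}^{1/2}$-Talagrand. A sum of independent $\sigma_i$-Talagrand vectors is $(\sum_i\sigma_i^2)^{1/2}$-Talagrand. Every $\sigma$-Talagrand distribution is $\sigma$-Poincar\'e.
\end{fact}

\begin{definition}
A vector-valued map $F(x_1,\dots,x_m)$ is \emph{sequentially $K$-Lipschitz} if for every $l$ and all fixed $x_1,\dots,x_l,x_l'$,
\[
|F(x_{<l},x_l,g_{>l})-F(x_{<l},x_l',g_{>l})|_{L^2}\le K|x_l-x_l'|.
\]
\end{definition}

\begin{claim}\label{claim:coupling}
If $F$ is sequentially $K$-Lipschitz, then the law $\D$ of $F(g_1,\dots,g_m)$ is $K\sqrt m$-Talagrand.
\end{claim}
\begin{proof}
Let $\nu$ have density $f$ relative to $\D$, and let $(x_1,\dots,x_m)$ have density $f\circ F$ relative to the Gaussian. Then $F(x)\sim\nu$, and the relative entropy of $x$ is $\KL(\nu\,\|\,\D)$. Generate the pairs $(x_l,g_l)$ in order. Given the earlier pairs, use an optimal coupling of the law of $x_l$ given $x_{<l}$ with $N(0,I)$. Fact \ref{fact:T2} and the chain rule for relative entropy give $\sum_l\E|x_l-g_l|^2\le2\KL(\nu\,\|\,\D)$.

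By construction, $g_{>l}$ is standard Gaussian and independent of the first $l$ pairs. Changing one argument at a time,
\[
|F(x)-F(g)|_{L^2}\le K\sum_l|x_l-g_l|_{L^2}\le K\sqrt{2m\KL(\nu\,\|\,\D)}.\qedhere
\]
\end{proof}

\section{Truncating All Flattenings at Once}\label{sec:trunc}

Fix $q\ge2$ and a tensor $Y$ of order $q$. For $\emptyset\ne S\subsetneq[q]$ define
\[
Z_S=Y_S(I+Y_S^\top Y_S)^{-1},\qquad Q_S=Y_S^\top Y_S(I+Y_S^\top Y_S)^{-1}.
\]
Since $Z_S^\top=Z_{S^c}$, these two matrices are flattenings of one tensor, which we call the \emph{truncation of $Y$ along $\{S,S^c\}$}. We have
\begin{equation}\label{eq:identities}
Z_{S^c}Y_S=Y_{S^c}Z_S=Q_S,\qquad Y_S-Y_SZ_{S^c}Y_S=Z_S.
\end{equation}
An \emph{elementary map} is some $Z_S$ or $Q_S$, applied to some factors of a tensor. The singular value decomposition shows that elementary maps are contractions, and that for every $w$,
\begin{equation}\label{eq:small}
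|Z_Sw|,\ |Q_Sw|\le|Y_Sw|,\qquad\quad |(Z_S-Y_S)w|,\ |Q_Sw|\le|Y_{S^c}Y_Sw|.
\end{equation}
The goal of this section is the following lemma.

\begin{lemma}\label{lem:trunc}
There are constants $N,L$ depending only on $q$, with $L\ge N$, and a smooth odd map $\Phi$ on $(\R^d)^{\otimes q}$ with the following properties.
\begin{enumerate}[(a)]
\item For each $\emptyset\ne B\subsetneq[q]$, the matrix $\Phi(Y)_B-Z_B$ is a signed sum of fewer than $N$ terms, each a composition of at least two elementary maps. In particular, $\norm{\Phi(Y)}\le N$.
\item For all $Y$ and $H$, the derivative satisfies $|D\Phi(Y)[H]-H|\le L\min\big(|H|,\ \sum_S|Y_SH|\big)$, where $Y_S$ acts on the indices $S$ of $H$.
\end{enumerate}
\end{lemma}

\subsection{The Sum over Trees}

\begin{definition}
A \emph{$q$-tree} is a finite tree with $q$ \emph{legs}, labeled $1,\dots,q$, each attached to a vertex, such that every vertex meeting at most two edges carries a leg. We identify $q$-trees that are isomorphic by a map respecting the legs.
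\end{definition}

Every leaf carries a leg, so a $q$-tree has no nontrivial automorphisms and at most $2q$ vertices. Let $N\le q^{O(q)}$ be the number of $q$-trees. Each edge divides the legs into two nonempty sets $\{S,S^c\}$.

\begin{definition}
For a $q$-tree $\tau$, define a tensor $Y^\tau$ of order $q$ as follows. Put a copy of $Y$ on each vertex. On each edge, put the truncation of $Y$ along the division of the legs made by that edge. If leg $i$ is attached to $v$, then index $i$ of the tensor on $v$ is index $i$ of $Y^\tau$. Otherwise it is contracted with index $i$ of the tensor on the first edge of the path from $v$ to leg $i$. Set
\[
\Phi(Y)=\sum_\tau(-1)^{\#\text{edges of }\tau}\;Y^\tau.
\]
\end{definition}

Each index of an edge is contracted exactly once, with the endpoint farther from the corresponding leg. The one-vertex tree gives $Y$. A tree with one edge gives the tensor with flattening $Y_SZ_{S^c}Y_S$. For $q=2$, the map $\Phi$ applies $y\mapsto y/(1+y^2)$ to the singular values. For $q=3$, it applies $I-Q_{\{i\}}$ to each index $i$ of $Y$.

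Each $Y^\tau$ is smooth in $Y$. It has an odd number of factors, each odd in $Y$. So $\Phi$ is smooth and odd.

\subsection{Bounding the Flattenings}

Fix $B$ and some $z\notin B$. Root each $q$-tree at the vertex carrying leg $z$. Direct an edge towards the root if some leg of $B$ lies below it, and away from the root otherwise. Call the legs in $B$ incoming and the other legs outgoing. The \emph{items} of a vertex are its edges and legs.

Every vertex has an incoming item and an outgoing item, by the following two cases.
\begin{itemize}
\item If the parent edge of $v$ points away from the root, then it is the only incoming item of $v$, and $v$ has at least one other item.
\item Otherwise the parent edge, or the leg $z$, is outgoing. Some leg of $B$ lies at or below $v$, and this gives an incoming item.
\end{itemize}
Let $I(v)\subsetneq[q]$ be the nonempty set of indices of $v$ that belong to incoming items. Let $I(e)$ be the set of indices of an edge $e$ that are contracted with its tail. A directed tree is acyclic. Hence $(Y^\tau)_B$ is the composition, in topological order, of the maps $Y_{I(v)}$ and $Z_{I(e)}$. It remains to deal with the unbounded factors $Y_{I(v)}$.

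\begin{definition}
A vertex \emph{claims} an edge if that edge is its only incoming item or its only outgoing item. A vertex is \emph{free} if it claims no edge. An edge is \emph{contested} if both endpoints claim it. A $q$-tree is \emph{reduced} if it has no contested edge. To \emph{split} a free vertex $v$ is to replace it by an edge $v'v''$, giving the incoming items to $v'$ and the outgoing items to $v''$.
\end{definition}

\begin{claim}\label{claim:split}
The $q$-trees are in bijection with the pairs consisting of a reduced $q$-tree and a set of its free vertices. The bijection splits the vertices in the set.
\end{claim}
\begin{proof}
A vertex claiming two edges would have degree two and no legs. So each vertex claims at most one edge, and the contested edges form a matching.

Suppose we split a free vertex $v$. Each of $v'$ and $v''$ receives a leg or at least two old edges, so the result is a $q$-tree. The old edges have the same legs below them as before, and keep their directions. A free vertex is in the second of the two cases above. So $v'$ lies below $v''$, and the new edge points from $v'$ to $v''$. It is therefore contested. No claim on an old edge changes.

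Conversely, suppose we contract a contested edge from $v'$ to $v''$. The result is a $q$-tree, and the other edges keep their directions. The merged vertex has the incoming items of $v'$ and the outgoing items of $v''$. It is free, since otherwise $v'$ or $v''$ would have claimed two edges. No other claim changes, and splitting the merged vertex restores the tree. So contracting all contested edges is the inverse map.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}(a)]
Group the trees by Claim \ref{claim:split}. Counting the sign, splitting a free vertex with $I(v)=S$ replaces its factor $Y_S$ by $-Y_SZ_{S^c}Y_S$. By \eqref{eq:identities}, summing over a group replaces the factor of every free vertex of the reduced tree by $Z_{I(v)}$.

Every other vertex $v$ claims an edge $e$, and no edge is claimed twice. If $e$ is incoming then $I(v)=I(e)^c$, and the two factors compose to $Y_{I(e)^c}Z_{I(e)}=Q_{I(e)}$. If $e$ is outgoing then $I(e)=I(v)^c$, and they compose to $Z_{I(v)^c}Y_{I(v)}=Q_{I(v)}$. An unclaimed edge contributes $Z_{I(e)}$.

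Thus each reduced tree contributes a signed composition of elementary maps, with at least one map per vertex. The one-vertex tree contributes $Z_B$, and all others contribute at least two maps.
\end{proof}

\subsection{Bounding the Derivative}

\begin{proof}[Proof of Lemma \ref{lem:trunc}(b)]
The one-vertex tree contributes $H$. For any other tree we use the product rule.

Suppose the derivative falls on a vertex $v$. Pair every other vertex with its edge towards $v$. By \eqref{eq:identities}, each pair is a map $Q_S$, where $S$ is the set of legs beyond the edge. The term is therefore a nonempty product of such maps applied to $H$. Using \eqref{eq:small} for the first map, its norm is at most $\min(|H|,|Y_SH|)$ for some $S$.

Suppose the derivative falls on an edge $e$ dividing the legs into $\{S,S^c\}$. Pair every vertex other than the endpoints of $e$ with its edge towards $e$. The term is a product of contractions applied to the tensor with flattening $Y_S\,(DZ_{S^c}[H])\,Y_S$. Differentiating the inverse gives
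\[
DZ_{S^c}[H]=(I+Y_S^\top Y_S)^{-1}H_S^\top(I+Y_SY_S^\top)^{-1}-Z_{S^c}H_SZ_{S^c},
\]
and hence
\[
Y_S\,(DZ_{S^c}[H])\,Y_S=Z_SH_S^\top Z_S-Q_{S^c}H_SQ_S.
\]
The Frobenius norm of this matrix is at most $|Z_SH_S^\top|+|Q_SH_S^\top|\le2\min(|H|,|Y_SH|)$. Summing over all vertices, edges and trees proves the bound with $L=6qN$.
\end{proof}

\section{Prescribing Hermite Coefficients}\label{sec:hermite}

We now use $\Phi$ to build a substitute for the multilinear map $A(g_1,\dots,g_m)$.

\begin{lemma}\label{lem:F}
For every $m\ge1$ there is $K_m$ with the following property. To each $A\in(\R^d)^{\otimes(m+1)}$ with $\norm A\le1$ we can assign a map $F_A:(\R^d)^m\to\R^d$ such that:
\begin{enumerate}[(a)]
\item $\E[g_1\otimes\dots\otimes g_m\otimes F_A(g_1,\dots,g_m)]=A$;
\item $F_A$ is sequentially $K_m$-Lipschitz;
\item $|F_A(g_1,\dots,g_m)-F_{A'}(g_1,\dots,g_m)|_{L^2}\le K_m|A-A'|$;
\item $F_A(x_1,\dots,x_m)$ is jointly continuous, is odd in each of $A,x_1,\dots,x_m$, and has norm at most $K_m|x_m|$.
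\end{enumerate}
\end{lemma}

\subsection{Truncating a Gaussian Tensor}

Let $A$ have order $q+1$, with indices $0,1,\dots,q$, and let $Y=A(g)$. Let $\norm A'\le\norm A$ be the largest operator norm among the flattenings that have an index from $[q]$ on each side. Define
\[
c(A)=\E[g\otimes\Phi(A(g))].
\]
Without $\Phi$, this would equal $A$. We show that the truncation changes it very little.

\begin{claim}\label{claim:wick}
Suppose $\norm A'\le\epsilon$. If $w$ is a fixed tensor then $|Y_Sw|_{L^2}\le\epsilon|w|$. If $W$ is linear in $g$ then $|Y_SW|_{L^2}\le2\epsilon|W|_{L^2}$.
\end{claim}
\begin{proof}
Let $A_b=A(e_b)_S$. The flattening of $A$ with inputs $S$ gives $\sum_b|A_bw|^2\le\epsilon^2|w|^2$, which is the first bound. For the second, write $W=\sum_{b}g_{b}w_{b}$ in coordinates, and let $u_{bb'}=A_bw_{b'}$. By Wick's formula,
\[
\E|Y_SW|^2=\Big|\sum_bu_{bb}\Big|^2+\sum_{b,b'}|u_{bb'}|^2+\sum_{b,b'}\ip{u_{bb'},u_{b'b}}.
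\]
The first two terms are each at most $\epsilon^2\sum_b|w_b|^2$, by the flattenings with inputs $S\cup\{0\}$ and $S$ respectively. The third is at most the second.
\end{proof}

\begin{claim}\label{claim:error}
Let $C=2^{q+1}L$. If $\norm A'\le\epsilon$ then $\norm{c(A)-A}'\le C\epsilon^2$. If $\norm A\le\epsilon$ then
\[
\norm{c(A)-A}\le C\epsilon^2\qquad\text{and}\qquad|Dc(A)[H]-H|\le C\epsilon|H|\quad\text{for all }H.
\]
\end{claim}
\begin{proof}
By transposing, it suffices to consider flattenings whose inputs form a nonempty set $B\subseteq[q]$.

First let $B\ne[q]$, and let $w$ be a unit input. By \eqref{eq:bessel},
\[
|(c(A)-A)_Bw|\le|(\Phi(Y)_B-Y_B)w|_{L^2}.
\]
Expand the right side by Lemma \ref{lem:trunc}(a). By \eqref{eq:small} and Claim \ref{claim:wick}, $|(Z_B-Y_B)w|_{L^2}\le2\epsilon^2$. Every other term has norm at most $|U_2U_1w|$, where $U_1$ and $U_2$ are its first two elementary maps. Let $S_1$ and $S_2$ be their index sets. By \eqref{eq:small} we can write $U_1w=W+R$, where $W$ is $Y_{S_1}w$ or $0$, and $|R|\le|Y_{S_1^c}Y_{S_1}w|$. Hence
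\[
|U_2U_1w|_{L^2}\le|Y_{S_2}W|_{L^2}+|R|_{L^2}\le4\epsilon^2.
\]
The total is at most $4N\epsilon^2\le C\epsilon^2$. So far we have used only $\norm A'\le\epsilon$.

For $B=[q]$ we bound the transpose. Let $h\in\R^d$ be a unit vector, so that $|A(h)|\le\epsilon$. Gaussian integration by parts gives
\[
(c(A)-A)(h)=\E\big[D\Phi(Y)[A(h)]-A(h)\big].
\]
By Lemma \ref{lem:trunc}(b) and Claim \ref{claim:wick}, this has norm at most $2^qL\epsilon^2$.

Finally, $Dc(A)[H]-H=\E[g\otimes(D\Phi(Y)[H(g)]-H(g))]$. By \eqref{eq:bessel} and Lemma \ref{lem:trunc}(b), its norm is at most $L\sum_S|Y_SH(g)|_{L^2}\le C\epsilon|H|$.
\end{proof}

We pause to record a Khintchine inequality, which is not needed later. Let $\norm\cdot_*$ and $\norm\cdot'_*$ be the norms dual to $\norm\cdot$ and $\norm\cdot'$. Thus $\norm Y_*$ is the least total nuclear norm in a decomposition of $Y$ with one summand for each flattening.

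\begin{corollary}\label{cor:khintchine}
For every tensor $T$ of order $q+1$, we have $\norm T'_*/(4CN)\le\E\norm{T(g)}_*\le\norm T'_*$.
\end{corollary}
\begin{proof}
Choose $W$ measurably with $\norm W\le1$ and $\ip{W,T(g)}=\norm{T(g)}_*$. By \eqref{eq:bessel}, $\norm{\E[g\otimes W]}'\le1$, which gives the upper bound. For the lower bound let $\epsilon=1/(2C)$, and choose $A$ with $\norm A'=\epsilon$ and $\ip{A,T}=\epsilon\norm T'_*$. Then
\[
N\,\E\norm{T(g)}_*\ge\E\ip{\Phi(A(g)),T(g)}=\ip{c(A),T}\ge(\epsilon-C\epsilon^2)\norm T'_*.\qedhere
\]
\end{proof}

\subsection{Removing the Error and Iterating}

\begin{claim}\label{claim:step}
There is $K\ge1$ depending only on $q$ with the following property. To each $A$ of order $q+1$ with $\norm A\le1$ we can assign a map $\Psi_A:\R^d\to(\R^d)^{\otimes q}$ such that $\Psi_A(x)$ is jointly continuous, is odd in each of $A$ and $x$, and
\begin{align*}
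&\E[g\otimes\Psi_A(g)]=A, &&\norm{\Psi_A(x)}\le K,\\
&|\Psi_A(x)-\Psi_A(x')|\le K|x-x'|, &&|\Psi_A(g)-\Psi_{A'}(g)|_{L^2}\le K|A-A'|.
\end{align*}
\end{claim}
\begin{proof}
Let $\epsilon=1/(2C)$. By Claim \ref{claim:error}, the map $X\mapsto\epsilon A/2+X-c(X)$ sends the convex set $\{\norm X\le\epsilon\}$ to itself, and is $1/2$-Lipschitz there in the Frobenius norm. Its unique fixed point $\widetilde A$ satisfies $c(\widetilde A)=\epsilon A/2$ and $|\widetilde A-\widetilde{A'}|\le\epsilon|A-A'|$. It is odd in $A$ because $c$ is odd.

Set $\Psi_A(x)=(2/\epsilon)\Phi(\widetilde A(x))$. By Lemma \ref{lem:trunc}, $\Phi$ is $(L+1)$-Lipschitz and $\norm\Phi\le N$. So all the properties hold with $K=\max(2N/\epsilon,\,2L+2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:F}]
For $m=1$, take $F_A(x)=A(x)$ and $K_1=1$. For $m\ge2$, apply Claim \ref{claim:step} with $q=m$ and set
\[
F_A(x_1,\dots,x_m)=K\,F_{\Psi_A(x_1)/K}(x_2,\dots,x_m),\qquad K_m=KK_{m-1}.
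\]
This is well defined because $\norm{\Psi_A(x_1)}\le K$ for every $x_1$. Integrating first over $g_2,\dots,g_m$ reduces (a) to $\E[g_1\otimes\Psi_A(g_1)]=A$. Property (c), and the case $l=1$ of (b), follow from (c) for $m-1$ and the two Lipschitz bounds on $\Psi$. The cases $l>1$ of (b) follow from (b) for $m-1$. Property (d) follows from (d) for $m-1$ and the continuity and oddness of $\Psi$.
\end{proof}

\section{Constructing Poincar\'e Distributions with Given Cumulants}\label{sec:main}

We use one independent summand for each cumulant. The next claim describes a single summand.

\begin{claim}\label{claim:block}
There is $C'\ge1$ depending only on $t$ with the following property. Let $3\le n\le t$, let $A$ be symmetric of order $n$ with $\norm A\le1$, and let $0<\eta\le1$. Then
\[
W=g_1+\dots+g_{n-1}+\eta F_A(g_1,\dots,g_{n-1})
\]
has mean zero and is $C'$-Talagrand. For $3\le j\le t$ we have $\norm{\kappa_j(W)-\eta\Lambda_j}\le C'\eta^2$, where
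\[
\Lambda_j=0\ \ (j<n),\qquad\Lambda_n=n!\,A,\qquad\norm{\Lambda_j}\le C'\ \ (j>n).
\]
\end{claim}
\begin{proof}
Write $W=G+\eta F$. The mean is zero by oddness. Both $W$ and the pair $(G,F)\in\R^{2d}$ are sequentially $(K_{n-1}+1)$-Lipschitz, so both are $O_t(1)$-Talagrand by Claim \ref{claim:coupling}. By Claims \ref{claim:var} and \ref{claim:cumulant}, the cumulants of $(G,F)$ of orders $2,\dots,t$ have flattening norm $O_t(1)$.

By multilinearity, $\kappa_j(W)$ is a polynomial in $\eta$ whose coefficients are sums of blocks of $\kappa_j(G,F)$. A flattening of a block is a submatrix of a flattening, so these coefficients have norm $O_t(1)$. The constant term vanishes because $G$ is Gaussian and $j\ge3$. Let $\Lambda_j$ be the linear coefficient. Then
\[
\sum_j\frac{\ip{\Lambda_j,\theta^{\otimes j}}}{j!}=\frac{d}{d\eta}\Big|_{\eta=0}\log\E e^{\ip{\theta,G+\eta F}}=\big\langle\theta,\ \E F_A(g_1+\theta,\dots,g_{n-1}+\theta)\big\rangle.
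\]
The analytic function $\E F_A(g_1+\theta_1,\dots,g_{n-1}+\theta_{n-1})$ is odd in each $\theta_l$. So its Taylor series starts with its multilinear part, which is $A(\theta_1,\dots,\theta_{n-1})$ by Lemma \ref{lem:F}(a). The right side is therefore $\ip{A,\theta^{\otimes n}}$ plus terms of higher degree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t=2$ a Gaussian suffices, so let $t\ge3$. Set $\lambda=4tC'$ and $\eta_n=\lambda^{n-2t}$. Given symmetric tensors $A_3,\dots,A_t$ with $\norm{A_n}\le1$, let $W$ be the sum of independent vectors from Claim \ref{claim:block} with parameters $(A_n,\eta_n)$. Cumulants add, so for $3\le j\le t$,
\begin{equation}\label{eq:triangular}
\norm{\kappa_j(W)-j!\,\eta_jA_j}\le C'\sum_{n<j}\eta_n+C'\sum_n\eta_n^2\le\frac{tC'\eta_j}{\lambda}+tC'\lambda^{-2t}\le\frac{\eta_j}2.
\end{equation}
Let $\rho=\eta_3/2$, so that $\norm{\rho^jT_j}\le\eta_j/2$. By \eqref{eq:triangular}, the map
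\[
(A_j)_{j=3}^t\longmapsto\Big(A_j+\frac{\rho^jT_j-\kappa_j(W)}{j!\,\eta_j}\Big)_{j=3}^t
\]
sends the product of the unit balls of symmetric tensors to itself. It is continuous by Lemma \ref{lem:F}(d) and dominated convergence. By Brouwer's theorem it has a fixed point. There, $X=W/\rho$ has mean zero and $\kappa_j(X)=T_j$ for $3\le j\le t$.

By Fact \ref{fact:T2}, $X$ is $R$-Talagrand with $R=C'\sqrt t/\rho$, and so $0\preceq\kappa_2(X)\preceq R^2I$. Let $\sigma_t^2=R^2+1$. The matrix $\sigma_t^2I+T_2-\kappa_2(X)$ lies between $0$ and $(R^2+2)I$. Adding an independent Gaussian with this covariance to $X$ gives the required distribution, with $C_t^2=2R^2+2$.
\end{proof}

The remaining positive results follow by rescaling.

\begin{proof}[Proof of Corollary \ref{cor:iso}]
Apply Theorem \ref{thm:main} to $T_2=0$ and the tensors $C_t^jT_j$, and divide the resulting vector by $C_t$. This gives a $1$-Talagrand vector with the required higher cumulants and covariance $(\sigma_t/C_t)^2I$. Add an independent Gaussian to make the covariance $I$, and use Fact \ref{fact:T2}. The converse follows from Claims \ref{claim:var} and \ref{claim:cumulant}.
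\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We may assume that $\D$ has mean zero and is not a point mass. Apply Theorem \ref{thm:main} to $T_j=\kappa_j(\D)/\chi_t^j$, and multiply the resulting vector by $\chi_t$. This gives $\pi_t\le C_t\chi_t$. Claim \ref{claim:cumulant} gives $\chi_t\le t\alpha_t$.

For the lower bounds, let $\D'$ be $K$-Poincar\'e with the same first $t$ moments as $\D*N(0,\sigma^2I)$. For $2\le j\le t$ we have $\norm{\kappa_j(\D)}\le\norm{\kappa_j(\D')}\le(tK)^j$. Also, $v_s$ depends only on the first $2s$ moments. So Claim \ref{claim:var} gives $v_s(\D)\le v_s(\D')\le K^s$ for $s\le t/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hide}]
The distribution $\D$ hides $\nu$ to order $t$ exactly when $\kappa_j(\D)=-\kappa_j(\nu)$ for $3\le j\le t$. So (a) follows from Theorem \ref{thm:main}, after rescaling, and the converse part of Corollary \ref{cor:iso}.

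For (b), we have
\[
M_\nu(\theta)=1+\sum_{s\ge2\text{ even}}\frac{\Delta^s}{k\,s!}\Big\langle\sum_ie_i^{\otimes s},\,\theta^{\otimes s}\Big\rangle.
\]
The tensor $\sum_ie_i^{\otimes s}$ has flattening norm $1$ and Frobenius norm $\sqrt k$. Consider the part of $\log M_\nu$ of degree $j$. The term that is linear in $M_\nu-1$ has flattening norm at most $\Delta^j/k$. A product of $r\ge2$ terms has Frobenius norm at most $\Delta^jk^{-r/2}\le\Delta^j/k$. Hence $\norm{\kappa_j(\nu)}=O_t(\Delta^j/k)$ and $\beta=O_t(\Delta k^{-1/t})$, and we apply (a).

Conversely, suppose a $1$-Poincar\'e distribution hides $\nu$, and that $t$ is even. We may take its mean to be zero. The first coordinate of the mixture has variance at most $1+\Delta^2/k$. By Jensen's inequality its $t$-th moment is at least $\Delta^t/k$. Comparing with the Gaussian moment gives $\Delta^2\le tk^{2/t}(1+\Delta^2/k)$. Since $t\ge4$ and $k\ge4t^2$, we have $tk^{2/t-1}\le1/2$, and so $\Delta^2\le2tk^{2/t}$.
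\end{proof}

\section{The Variance Bound Does Not Imply the Poincar\'e Inequality}\label{sec:counter}

We now prove Theorem \ref{thm:counter}. The idea is that on the hypercube, the factor $s!$ in \eqref{eq:var} is very generous once $s$ exceeds $\sqrt d$. So it is enough to imitate a product distribution up to that degree, which a sparse set of points can do.

Let $r=\lceil5\sqrt d\rceil$ and $h=\lceil2r\log_2d\rceil$. Choose $a_1,\dots,a_d\in\mathbb F_2^h$ independently and uniformly. Let $\D$ be the law of $x_y=((-1)^{\ip{a_i,y}})_{i\le d}$ for uniform $y\in\mathbb F_2^h$. Except with probability $d^r2^{-h}+2^{h+1}e^{-d/800}=o(1)$, the following hold:
\begin{itemize}
\item any $r$ of the $a_i$ are linearly independent, so $\D$ has the same first $r$ moments as the uniform distribution $\mathcal U$ on $\{\pm1\}^d$;
\item $|\ip{x_y,\mathbf1}|\le d/20$ for all $y\ne0$, by Hoeffding's inequality.
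\end{itemize}
Fix such a choice. Note that $x_0=\mathbf1$.

\begin{claim}\label{claim:code-var}
We have $v_s(\D)\le3^s$ for all $s$.
\end{claim}
\begin{proof}
Adding uniform noise on $[-1,1]^d$ to $\mathcal U$ gives the uniform distribution on $[-2,2]^d$, which is $(4/\pi)$-Poincar\'e. By Claim \ref{claim:var}, $v_s(\D)=v_s(\mathcal U)\le(4/\pi)^s$ for $s\le r/2$.

For a power series $f=\sum_s\ip{f_s,\theta^{\otimes s}}$ with symmetric coefficients, let $[f]=\sum_s|f_s|$. This norm is submultiplicative. The Taylor coefficients of $\log\cosh$ have absolute sum $-\log\cos1<1$, and $\log M_{\m{}{}athcal U}=\sum_i\log\cosh\theta_i$. So $[\log M_{\mathcal U}]\le\sqrt d$ and $[1/M_{\mathcal U}]\le e^{\sqrt d}$. Both distributions live on the sphere of radius $\sqrt d$, so
\[
[M_\D-M_{\mathcal U}]\le2\sum_{s>r}\frac{d^{s/2}}{s!}\le2\cdot4^{-r}e^{4\sqrt d}\le\tfrac12e^{-\sqrt d}.
\]
The Neumann series now gives $[1/M_\D]\le2e^{\sqrt d}$. By \eqref{eq:gen}, every $x$ in the hypercube has $|P_s(x)|/s!\le2e^{2\sqrt d}$. For $s>r/2$ this is at most $2e^{0.8s}\le3^s$.
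\end{proof}

\begin{claim}\label{claim:code-gap}
Suppose $\D'$ is $K$-Poincar\'e and has the same first $4h+2$ moments as $\D*N(0,\sigma^2I)$. Then $K\ge\frac1{40}\sqrt{d/h}$.
\end{claim}
\begin{proof}
Since $K\ge\sigma$, we may assume $\sigma\le\frac1{40}\sqrt{d/h}$. Let $\varphi$ be the polynomial with $\varphi(0)=0$ and $\varphi'(u)=(2h+1)\binom{2h}hu^h(1-u)^h$. Then $\varphi(1)=1$. We test the Poincar\'e inequality on $f(x)=\varphi(u)$, where $u=\ip{x,\mathbf1}/d$. Both sides depend only on the first $4h+2$ moments, so we may compute them under $\D*N(0,\sigma^2I)$.

Write $u=u_0+\xi$ with $\xi\sim N(0,\sigma^2/d)$. Here $u_0=1$ with probability $2^{-h}$, and otherwise $|u_0|\le1/20$. So $u$ is within $\delta=|\xi|+1/20$ of $\{0,1\}$, and $|\varphi'(u)|\le(2h+1)(4\delta(1+\delta))^h$. The $L^{4h}$ norm of $\delta$ is at most $1/10$. By H\"older's inequality,
\[
\E|\nabla f|^2=\E\varphi'(u)^2/d\le(2h+1)^2\,4^{-h}/d.
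\]
With probability at least $1/2$ we have $|\xi|\le1/20$. On this event $f\ge3/4$ if $u_0=1$, and $f\le1/4$ otherwise. Hence $\Var f\ge2^{-h-5}$. For large $d$ this forces $K^2\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Combine Claims \ref{claim:code-var} and \ref{claim:code-gap}, using $h=\Theta(\sqrt d\log d)$. For the last statement, take the largest $d$ with $4h+2\le t$.
\end{proof}

\end{document}
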